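# The Price of the Permutation Problem: A Sharp Threshold for Black-box Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An architecture with $n$ vertices has up to $n!$ encodings. This *permutation problem* is usually treated as a defect of crossover, to be repaired by a better operator. This paper shows that it also limits the information in the evaluations, and thus every black-box search method. Suppose the loss of an architecture equals its graph edit distance (GED) to a hidden target, up to an error $\Delta$. With one encoding per architecture, $2n^2$ evaluations locate the target to within $4\Delta^2$ edits. With all encodings, getting within $n^{1-\varepsilon}$ edits takes $n^{\Theta(\Delta)}$ evaluations in the worst case. The lower bound holds for acyclic bounded-degree targets with known wiring, and mutation alone matches it up to the constant in the exponent. In contrast, a new polynomial-time algorithm gets within $O(\Delta^2 n\log n)$ edits of every target in $O(n^2\log^2 n)$ evaluations. For slowly growing $\Delta$, the best accuracy reachable on a polynomial budget is therefore $n^{1\pm o(1)}$ edits. For an exact loss the penalty disappears, and the optimal number of evaluations is $\Theta(n^2/\log n)$.

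## 1. Introduction

Black-box neural architecture search (NAS) proposes graphs, evaluates them, and uses the results to propose better ones. Renumbering the vertices changes the encoding of a graph but not the network. Whether this redundancy really harms search has been debated since the early 1990s (Hancock, 1992; Radcliffe, 1993; Froese & Spier, 2008).

Qiu & Miikkulainen (2023) gave the question a precise setting. They measure progress by GED to the optimal architecture, on the grounds that performance and GED are correlated, and they use GED itself as the objective in their noise-free experiments. Their shortest edit path (SEP) crossover aligns two parents before recombining them. They support it by comparing one-step improvement bounds with those of mutation, standard crossover and reinforcement learning (RL). A basic question remains: can *any* method make search over architectures as efficient as search over uniquely encoded objects?

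This paper answers that question in three steps. First, if the loss follows GED only approximately, no method can, and the gap is superpolynomial for any error that grows with $n$. Second, a new algorithm shows that this obstruction begins only about $n$ edits from the target when the error is small. Third, if the loss is exact, the permutation problem costs at most a constant factor in evaluations.

## 2. Related Work

**The permutation problem.** Proposed remedies include non-redundant encodings (Thierens, 1996), historical markings (Stanley & Miikkulainen, 2002), quotient crossovers (Yoon et al., 2012) and the SEP crossover. Runtime analyses of evolutionary NAS treat particular algorithms (Lv et al., 2024). This paper instead studies black-box complexity (Droste et al., 2006), so its lower bounds cover all methods.

**Distance queries.** A hidden $N$-bit string is determined by $\Theta(N/\log N)$ exact Hamming distances (Erdős & Rényi, 1963). It can also be reconstructed approximately from inexact ones (Dinur & Nissim, 2003; Dwork & Yekhanin, 2008). These results are the baselines below. They rely on the linearity of Hamming distance, whereas GED is a minimum of up to $n!$ linear functions. Hu et al. (2022) study nonlinear distances on strings, and Moran & Nesterova (2025) study approximate distance queries in general metric spaces.

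**Tools.** Khot & Naor (2006) showed that a quotient of the hypercube by a code can satisfy a much stronger Poincaré inequality than the hypercube. The lower bound realizes such a quotient among architectures, using the parity gadgets of Cai et al. (1992), small-bias sets (Naor & Naor, 1993) and the codes of Spielman (1996). Similar gadgets produce distant graphs that fool specific isomorphism tests (O'Donnell et al., 2014; Pikhurko & Verbitsky, 2026). Hiding a concentrated answer inside the permitted error is a standard adversary strategy (e.g., Singer & Vondrák, 2015). The upper bounds use a discrete form of the principle that a convex function is nearly linear around a random point (Lee et al., 2018).

## 3. The Search Model and Kicked Policy Search

This section defines the search problem and then the algorithm.

**Definition 3.1 (Encoding and GED).** Let $N=n^2$. An *encoding* $x\in\{\pm1\}^N$ is an $n\times n$ attributed adjacency matrix. Each off-diagonal entry says whether a directed edge is present, and each diagonal entry selects one of two operations. An *architecture* $G$ is an encoding up to permutation of the vertices, and $S_G$ is its set of encodings. With $d$ the Hamming distance,
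$$\mathrm{GED}(x,G)=\min_{s\in S_G}d(x,s).$$

This is the matrix form of GED used by Qiu & Miikkulainen (2023). The next assumption quantifies their link between performance and GED.

**Assumption 3.2 ($\Delta$-accurate loss).** For a hidden target $G$ and a known integer $\Delta\ge0$, the loss $f$ is invariant under vertex permutations and satisfies $|f(x)-\mathrm{GED}(x,G)|\le\Delta$ for all $x$.

The error is systematic, so repeating an evaluation does not reduce it.

**Definition 3.3 (Evaluation complexity).** $Q(n,\Delta,\rho)$ is the least $T$ for which some randomized adaptive algorithm, using at most $T$ evaluations, returns $x$ with $\mathrm{GED}(x,G)\le\rho$ with probability at least $2/3$, for every $G$ and every $\Delta$-accurate loss. In the *labeled* problem the target is a single encoding $s$, the distance $d(x,s)$ replaces GED, and invariance is dropped.

The labeled problem is thus the same task without the permutation problem.

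A *mutant* of $y$ at rate $\tau$ flips each entry independently with probability $\tau$. Different mutants may be nearest to different encodings of the target, and then their losses point in conflicting directions. The algorithm avoids this conflict by first taking a random walk of random length.

**Definition 3.4 (Kick).** For an integer $J\ge1$, let $\tau=1/(4J)$ and $\theta=1-2\tau$. A *$J$-kick* of $x$ draws $j$ uniformly from $\{0,\dots,J-1\}$ and applies $j$ successive mutations at rate $\tau$.

**Definition 3.5 (Kicked policy search).** Let $\Delta\ge1$, and let $A\ge2$ be a sufficiently large absolute integer constant. A *step* from $x$ at level $r$ uses
$$J=\lceil r/(4A^2\Delta^2)\rceil,\qquad K=A^{1/3}\sqrt{\tau r},\qquad T=A^2N.$$
It draws a $J$-kick $y$ of $x$ and independent mutants $Z_1,\dots,Z_T$ of $y$ at rate $\tau$. With reward $R=N-2f$, it computes
$$\mathrm{adv}(Z)=R(Z)-\theta R(y)-\langle Z-\theta y,x\rangle,$$
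$$w=\frac1{(1-\theta^2)T}\sum_{i=1}^T\mathrm{clip}\big(\mathrm{adv}(Z_i)\big)(Z_i-\theta y),$$
where clip projects onto $[-K,K]$. The step outputs $\mathrm{sign}(x+w)$, with ties broken arbitrarily.

The search starts from any $x$ and visits the levels $r=N,\frac23N,(\frac23)^2N,\dots$ while $r\ge A^4\Delta^2$. At each level it runs $\lceil\log_2N\rceil$ independent steps from $x$. It then replaces $x$ by the point of least loss among $x$ and their outputs.

The vector $w$ is a scaled REINFORCE gradient (Williams, 1992) for the clipped advantage. No graph alignment is ever computed.

## 4. Theoretical Analysis

Section 4.1 gives the lower bound, Section 4.2 the guarantee for kicked policy search, and Section 4.3 the exact case. Section 4.4 compares them with the labeled problem. Lemmas and proofs are in Appendix A.1.

### 4.1 A Lower Bound for All Search Methods

**Theorem 4.1 (No method removes the permutation problem).** There is an absolute constant $C$ with the following property. For all integers $n\ge2$ and $1\le\Delta\le\rho\le n/(8C\ln n)$, there is a family of targets $G_a$ with $\Delta$-accurate losses $f_a$ such that:

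1. The targets differ only in their operations. Their common wiring is acyclic, has one input and one output, and has in-degree at most 3 and out-degree at most 5.
2. One edit changes $f_a$ by at most 1, and $G_a$ is its unique minimizer. Within $\rho-\Delta$ edits of $G_a$, the loss equals $\mathrm{GED}(\cdot,G_a)+\Delta$.
3. For uniformly random $a$, any algorithm that makes $T$ evaluations gets within $\rho$ edits of $G_a$ with probability at most
$$4T\left(\frac{C\rho\ln n}{n}\right)^{(\Delta-1)/3}+\frac1{n^2}.$$

The targets are built so that joining those at GED at most 2 gives a strong expander, although most pairs are far apart. The GED from any fixed query is a Lipschitz function on this expander, so it is nearly the same for almost all targets. An error of $\Delta$ hides the remaining variation.

**Corollary 4.2 (Tight complexity below the threshold).** Fix $\varepsilon>0$. For $\Delta\ge2$ and $2\Delta\le\rho\le n^{1-\varepsilon}$,
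$$Q(n,\Delta,\rho)=n^{\Theta(\Delta)},$$
with constants depending only on $\varepsilon$. The upper bound is attained by local search that flips at most $2\Delta+1$ entries at a time.

### 4.2 Performance of Kicked Policy Search

The guarantee depends on how many encodings of the target lie close to one another.

**Definition 4.3 (Encoding entropy).** For $\alpha\ge0$ and $s_0\in S_G$, let
$$H_\alpha(G)=\ln\sum_{s\in S_G}e^{-\alpha d(s,s_0)}.$$
By symmetry this does not depend on $s_0$, and $H_\alpha(G)\le n\ln n$.

**Theorem 4.4 (Accuracy of kicked policy search).** Let $\Delta\ge1$ and $\alpha=1/(A^4\Delta^2)$. Kicked policy search uses $O(n^2\log^2n)$ evaluations and polynomial time. For every target and every $\Delta$-accurate loss, with probability at least $1-n^{-2}$ it returns $x$ with
$$\mathrm{GED}(x,G)\le A^4\Delta^2\max\{1,H_\alpha(G)\}=O(\Delta^2n\log n).$$

**Corollary 4.5 (Generic targets).** For all but an $o(1)$ fraction of target matrices, the bound in Theorem 4.4 equals $A^4\Delta^2$ whenever $\Delta^2\le n/(24A^4\ln n)$.

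The difficulty therefore comes from near-symmetries of the target. Having $n!$ encodings is not enough to cause it.

### 4.3 Exact Losses

**Theorem 4.6 (Complexity of the noise-free benchmark).** $Q(n,0,0)=\Theta(n^2/\log n)$.

The upper bound holds for every target, including those of Theorem 4.1.

### 4.4 Comparison with the Labeled Problem

The labeled baseline is due to Dwork & Yekhanin (2008), and its proof is short. Let $B$ consist of $N$ columns of a Hadamard matrix of order $N'\in[N,2N)$. Evaluating its rows gives rewards $Bs+e$ with $\|e\|_\infty\le2\Delta$. Then $B^\top(Bs+e)/N'$ is within Euclidean distance $2\Delta$ of $s$, so its signs are wrong in at most $4\Delta^2$ positions.

The numbers of evaluations compare as follows.

| Loss | Required accuracy | Labeled | Up to permutation |
|---|---|---|---|
| Exact | Optimum | $\Theta(n^2/\log n)$ | $\Theta(n^2/\log n)$ |
| Error $\Delta\ge1$ | $O(\Delta^2n\log n)$ | $\le2n^2$ | $O(n^2\log^2n)$ |
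| Error $\Delta\ge2$ | $4\Delta^2\le\rho\le n^{1-\varepsilon}$ | $\le2n^2$ | $n^{\Theta(\Delta)}$ |

If $\Delta\to\infty$ and $\Delta=n^{o(1)}$, there is a threshold at exponent one. Accuracy $n^{1+\varepsilon}$ takes a near-quadratic number of evaluations, while accuracy $n^{1-\varepsilon}$ takes superpolynomially many. The labeled problem reaches accuracy $n^{o(1)}$ in $2n^2$ evaluations.

The separation extends to finding the optimum itself. Take $\Delta=\lfloor n^{0.4}\rfloor$ and $\rho=\lfloor n^{0.9}\rfloor$, and consider losses that are exact up to a shift within radius $\rho-\Delta$, as in Theorem 4.1. In the labeled problem, the Hadamard queries and one sweep of single flips find the optimum in $O(n^2)$ evaluations. Up to permutation, $\exp(\Omega(n^{0.4}\log n))$ evaluations are necessary.

## 5. Discussion and Future Work

Theorem 4.1 allows unlimited computation and full knowledge of the family of targets. It therefore covers evolution with the SEP crossover, canonical encodings, RL and Bayesian optimization. It also holds when search is restricted to valid acyclic architectures. It does not contradict the measured benefits of the SEP crossover. It shows that alignment cannot, in the worst case, restore the robustness of labeled search.

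The results have limits. They are asymptotic, and the lower bound uses constructed targets and worst-case errors, so it does not show that any existing benchmark is hard. The upper bounds assume two operations and the freedom to evaluate any matrix. The algorithm for Theorem 4.6 uses exponential computation.

Three questions remain open: (1) the best accuracy on a polynomial budget when $\Delta$ is a power of $n$, where the bounds here leave a gap of about $\Delta^2$; (2) whether the upper bounds survive an edge budget on the queries; and (3) which structural restrictions on a search space exclude the hard targets.

## 6. Conclusion

With an exact GED objective, the permutation problem costs only a constant factor in evaluations. With a slowly growing error, it creates a barrier about $n$ edits from the target. Kicked policy search reaches that barrier for every target, and no black-box method can pass it for every target on a polynomial budget.

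## A. Appendix

### A.1 Lemmas and Proofs of the Theorems

A *parity circuit* is a directed acyclic graph in which every non-source node computes the sum of its in-neighbors over $\mathbb F_2$. The coefficient of a source in the value of a node is the parity of the number of paths between them. Size counts nodes and wires. The following published result is used.

**Fact (Spielman, 1996).** There is a constant $\delta>0$ such that, for every $k$, some parity circuit of size $O(k)$ with $k$ sources has a nonempty set of output nodes of which at least a $\delta$ fraction equal 1 on every nonzero input.

**Lemma A.1 (A small circuit with small bias).** For $k\ge1$ and $0<\lambda\le1/2$, there is a parity circuit with $O(k/\lambda^3)$ nodes, no parallel wires, and in- and out-degrees at most 2, with the following property. Its sources include $\sigma_1,\dots,\sigma_D$, and it has distinct non-source nodes $o_1,\dots,o_k$. Let $h_i\in\mathbb F_2^k$ be the value of $(o_1,\dots,o_k)$ when $\sigma_i=1$ and all other sources are 0. Then
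$$\Big|\frac1D\sum_{i=1}^D(-1)^{u\cdot h_i}\Big|\le\lambda\qquad\text{for all }u\in\mathbb F_2^k\setminus\{0\}.\tag{1}$$

*Proof.* Take Spielman's circuit and name its sources $o_1,\dots,o_k$. Append $D=\lceil8(k+1)/\lambda^2\rceil$ sinks $\sigma_i$, each summing $t=\lceil\delta^{-1}\ln(2/\lambda)\rceil$ independent random terms. Each term is omitted with probability $1/2$ and is otherwise a uniformly random output node. Let $(h_i)_j$ be the parity of the number of paths from $o_j$ to $\sigma_i$. On input $u$, the sum at $\sigma_i$ is $u\cdot h_i$.

If a fraction $\delta_u\ge\delta$ of the outputs equal 1 on input $u\neq 0$, then
$$\mathbb E(-1)^{u\cdot h_i}=(1-\delta_u)^t\in[0,\lambda/2].$$
By Hoeffding's inequality, (1) fails for some $u$ with probability at most $2^{k+1}e^{-D\lambda^2/8}<1$. Fix a choice for which it holds. The size is $O(k+Dt)=O(k/\lambda^3)$.

Subdivide all wires, and replace large fan-ins and fan-outs by binary trees. This preserves path counts and multiplies the size by a constant. Finally, reverse every wire. The $\sigma_i$ become sources, and the path counts show that $h_i$ has the stated meaning. By (1) for the $j$th unit vector, some $(h_i)_j$ is nonzero, so $o_j$ is not a source. ∎

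**Lemma A.2 (An expander of architectures).** There is a constant $C_0$ such that, for $k,\lambda,h_i$ as above and $n\ge C_0k/\lambda^3$, there are pairwise non-isomorphic $n$-vertex architectures $G_a$, $a\in\mathbb F_2^k$, that satisfy part 1 of Theorem 4.1 and
$$\mathrm{GED}(G_a,G_{a+h_i})\le2\qquad\text{for all }a,i.$$

*Proof.* Let $v_1,\dots,v_M$ be the nodes of the circuit. The wiring has three parts.

- Every node $v$ has two *value vertices* $v^0,v^1$.
- A node $v$ with in-neighbors $u_1,\dots,u_m$, where $m\in\{1,2\}$, has a *gate vertex* $(v,\beta)$ for each $\beta\in\mathbb F_2^m$. Its edges are $u_l^{\beta_l}\to(v,\beta)$ for each $l$, and $(v,\beta)\to v^{\beta_1+\dots+\beta_m}$.
- There are two directed paths $p_1\to\dots\to p_M$ and $q_1\to\dots\to q_M$, with edges $p_i\to v_i^0\to q_i$ and $p_i\to v_i^1\to q_i$.

This uses at most $8M\le n$ vertices. Extend the second path until there are exactly $n$. The wiring is acyclic, its only input is $p_1$, its only output ends the second path, and the degree bounds hold. In $G_a$, *mark* $v^0$ for every source $v$, and mark $o_j^{a_j}$ for every $j$. Marked vertices carry one operation and all other vertices carry the other.

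*The targets are non-isomorphic.* An isomorphism $G_a\to G_{a'}$ fixes $p_1$. Among the out-neighbors of $p_i$, only $v_i^0$ and $v_i^1$ share an out-neighbor. By induction, the isomorphism fixes every $p_i$ and preserves every pair $\{v^0,v^1\}$. For a source $v$, the mark forces both vertices of the pair to be fixed.

Now suppose the value vertices of all in-neighbors of a non-source $v$ are fixed. The image of $(v,0)$ is an in-neighbor of $v^0$ or $v^1$ that is not on the first path, so it is some $(v,\beta)$. Its in-neighbors force $\beta=0$, and hence $v^0$ is fixed. By induction in topological order, all value vertices are fixed. The marks then give $a=a'$.

*Neighbors are close.* Let $c_v$ be the value of node $v$ when $\sigma_i=1$ and all other sources are 0. Swap $v^0$ and $v^1$ whenever $c_v=1$, send $(v,\beta)$ to $(v,\beta+(c_{u_l})_l)$, and fix both paths. Since $c_v=\sum_lc_{u_l}$ at each non-source, this map is an automorphism of the wiring. It carries the marks of $G_a$ to those of $G_{a+h_i}$, except that $\sigma_i^1$ is marked in place of $\sigma_i^0$. Two changes of operation correct this. ∎

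**Lemma A.3 (Concentration of every query).** Let $a$ be uniform in $\mathbb F_2^k$, and let $\mu(x)$ be the lower median of $\mathrm{GED}(x,G_a)$. For every encoding $x$ and every integer $\Delta\ge1$,
$$\Pr\big(|\mathrm{GED}(x,G_a)-\mu(x)|>\Delta\big)\le4\lambda^{\Delta-1}.$$

*Proof.* Let $F(a)=\mathrm{GED}(x,G_a)$. The triangle inequality gives $|F(a)-F(a+h_i)|\le2$. The operator $(Pg)(a)=\frac1D\sum_ig(a+h_i)$ has the characters of $\mathbb F_2^k$ as eigenfunctions. By (1), its norm on functions of mean zero is at most $\lambda$.

Let $t=\lfloor\Delta/2\rfloor$, $E=\{F\le\mu(x)\}$ and $E'=\{F>\mu(x)+\Delta\}$. No walk of $t$ steps joins $E$ to $E'$, so
$$0=\mathbb E[\mathbf 1_E\,P^t\mathbf 1_{E'}]\ge\Pr(E)\Pr(E')-\lambda^t\sqrt{\Pr(E)\Pr(E')}.$$
Since $\Pr(E)\ge1/2$, it follows that $\Pr(E')\le2\lambda^{2t}\le2\lambda^{\Delta-1}$. The lower tail is bounded in the same way. ∎

For the remaining lemmas, fix a target $G$ and write
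$$\varphi(x)=N-2\,\mathrm{GED}(x,G)=\max_{s\in S_G}\langle x,s\rangle.$$
Call $s\in S_G$ *nearest* to $x$ if it attains this maximum. The next two lemmas assume
$$0<\eta\le1/4,\qquad\mathrm{GED}(x,G)\le r,\qquad H_{\eta^2}(G)\le\eta^2r.\tag{2}$$

**Lemma A.4 (The gain from realignment is small).** Assume (2). Let $Y$ be a mutant of $x$ at rate $(1-\vartheta)/2$, where $1/2\le\vartheta\le1$. Then:

(a) $\mathbb E\varphi(Y)\le\vartheta\varphi(x)+7\eta r$.

(b) With probability at least $1-e^{-r}$, every $s$ nearest to $Y$ has $d(x,s)\le26r$.

*Proof.* Let $s_0$ be nearest to $x$. For $s\in S_G$, put $d_s=d(s,s_0)$ and $X_s=\langle Y,s-s_0\rangle$. The choice of $s_0$ and the triangle inequality give $d(x,s)-d(x,s_0)\ge(d_s-2r)_+$. Hence $\mathbb EX_s\le-(d_s-2r)_+$. Since $X_s$ is a sum of $d_s$ independent terms in $[-2,2]$, Hoeffding's lemma gives
$$\mathbb Ee^{\gamma X_s}\le\exp\big(2\gamma^2d_s-\gamma(d_s-2r)_+\big)\qquad(\gamma>0).\tag{3}$$

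For (a), take $\gamma=\eta$. Because $3\eta^2\le\eta$, the exponent in (3) is at most $6\eta^2r-\eta^2d_s$. By (2), $\sum_s\mathbb Ee^{\eta X_s}\le e^{7\eta^2r}$, and Jensen's inequality gives $\mathbb E\max_sX_s\le7\eta r$. Adding $\mathbb E\langle Y,s_0\rangle=\vartheta\varphi(x)$ proves the claim.

For (b), take $\gamma=1/4$. If $d_s\ge25r$, then
$$\Pr(X_s\ge0)\le e^{r/2-d_s/8}\le e^{-17r/16}e^{-\eta^2d_s}.$$
By (2), these probabilities sum to at most $e^{-r}$. Every $s$ nearest to $Y$ has $X_s\ge0$, and $d(x,s)\le r+d_s$. ∎

**Lemma A.5 (A kick makes GED nearly linear).** Assume (2), and let $y$ be a $J$-kick of $x$. For a mutant $Z$ of $y$ at rate $\tau$ and any $s$ nearest to $y$, define
$$\kappa(y)=\mathbb E\big[\varphi(Z)-\langle Z,s\rangle\mid y\big]=\mathbb E[\varphi(Z)\mid y]-\theta\varphi(y).$$
Then $\mathbb E\kappa(y)\le14\eta r/J$. Moreover, Lemma A.4(b) holds for $y$.

*Proof.* The difference $\varphi(Z)-\langle Z,s\rangle$ is nonnegative, so $\kappa\ge0$. Let $Y_j$ be the result of $j\le J$ mutations of $x$. It has the law of a single mutant with $\vartheta=\theta^j\ge1-2\tau J=1/2$. This proves the last claim.

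Put $m_j=\theta^{-j}\mathbb E\varphi(Y_j)$. Then
$$0\le\mathbb E\kappa(Y_j)=\theta^{j+1}(m_{j+1}-m_j)\le m_{j+1}-m_j.$$
The sum over $j<J$ is at most $m_J-\varphi(x)$, which is at most $14\eta r$ by Lemma A.4(a). Dividing by $J$ completes the proof. ∎

**Lemma A.6 (One step halves the distance).** Let $\alpha=1/(A^4\Delta^2)$. Suppose $\mathrm{GED}(x,G)\le r$ and $r\ge A^4\Delta^2\max\{1,H_\alpha(G)\}$. With probability at least $3/4$, a step at level $r$ outputs a point within $r/2$ edits of $G$.

*Proof.* All implicit constants in this proof are independent of $A$. Condition (2) holds with $\eta=1/(A^2\Delta)$. Put $b=\sqrt{\tau r}$ and $\nu=1-\theta^2\in[3\tau,4\tau]$. The choice of $J$ gives $A\Delta/\sqrt2\le b\le A\Delta$, so $b\ge1$.

Let $s$ be nearest to $y$. By Lemma A.5 and Markov's inequality, with probability at least $0.9-e^{-r}\ge0.85$,
$$\kappa(y)\le560\eta b^2\le560\,b/A\qquad\text{and}\qquad d(x,s)\le26r.$$
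Condition on such a $y$. Write $\mathrm{adv}(Z)=\ell+\xi$, where $\ell=\langle Z-\theta y,s-x\rangle$. Since $|R-\varphi|\le2\Delta$,
$$\mathbb E|\xi|\le\kappa(y)+4\Delta=O(b/A).$$
The variable $\ell$ is a sum of independent centered terms bounded by 4. Therefore
$$\mathbb E\ell^2=4\nu\,d(x,s)=O(b^2),\qquad\mathbb E\ell^4\le3(\mathbb E\ell^2)^2+16\,\mathbb E\ell^2=O(b^4).$$
Clipping satisfies $(\mathrm{clip}(\ell+\xi)-\mathrm{clip}(\ell))^2\le2K|\xi|$ and $|\mathrm{clip}(\ell)-\ell|\le\ell^2/(4K)$. With $K=A^{1/3}b$, this gives
$$\mathbb E\big(\mathrm{clip}(\mathrm{adv}(Z))-\ell\big)^2\le4K\,\mathbb E|\xi|+\frac{\mathbb E\ell^4}{8K^2}=O(A^{-2/3}b^2).$$

The coordinates of $(Z-\theta y)/\sqrt\nu$ are orthonormal random variables, and $\mathbb E[\ell\,(Z-\theta y)]=\nu(s-x)$. Bessel's inequality yields
$$\|\mathbb Ew-(s-x)\|^2=O(A^{-2/3}b^2/\nu)=O(A^{-2/3}r).$$
Independence of the samples yields
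$$\mathbb E\|w-\mathbb Ew\|^2\le K^2N/(\nu T)=O(A^{-4/3}r).$$
Thus $\mathbb E\|x+w-s\|^2\le r/20$ once $A$ is large enough. Every position where the output differs from $s$ contributes at least 1 to this squared norm. By Markov's inequality, there are more than $r/2$ such positions with probability at most $0.1$. ∎

**Lemma A.7 (Finishing with an exact loss).** Let $\Delta=0$, and let $r\ge16n\ln n$ be an integer. Given $x$ with $\mathrm{GED}(x,G)\le r$, an encoding of $G$ can be found in $O(r\log N)$ evaluations with probability at least $0.9-o(1)$.

*Proof.* Condition (2) holds with $\eta=1/4$. Write $x^V$ for $x$ with the positions in $V$ flipped.

*Choosing a base point.* Put $J=40r$, and give each position an independent uniform label in $\{1,\dots,4J\}$. Let $W_j$ be the set of positions with label at most $j$, and let
$$g_j=\mathrm{GED}(x,G)+|W_j|-\mathrm{GED}(x^{W_j},G).$$
These integers are nondecreasing, and $g_0=0$. Lemma A.4(a) with $\vartheta=1/2$ gives $\mathbb Eg_J\le r/2+7r/8\le2r$. For uniform $j\in\{0,\dots,J-1\}$, it follows that $\Pr(g_{j+1}>g_j)\le1/20$. Draw such a $j$, and put $W=W_j$ and $y=x^W$.

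Let $V$ contain each position outside $W$ independently with probability $\omega=1/(4J-j)$. Call $V$ *clean* if $\mathrm{GED}(y^V,G)=\mathrm{GED}(y,G)+|V|$. Given $j$ and $W$, the set $W_{j+1}\setminus W_j$ has the law of $V$, and it is clean exactly when $g_{j+1}=g_j$. By Markov's inequality and Lemma A.4(b), the following both hold with probability at least $0.9-e^{-r}$:

- A random $V$ is clean with conditional probability at least $1/2$.
- Every $s$ nearest to $y$ has $d(x,s)\le26r$.

Assume both. Note that every $s$ nearest to $y$ agrees with $y$ on every clean set.

*Eliminating positions.* This part is the standard elimination rule of group testing (see Aldridge et al., 2019). Test $\lceil16\omega^{-1}\ln N\rceil$ independent sets $V$. Let $U$ consist of the positions outside $W$ that have not yet appeared in a clean set. While $|U|\ge16/\omega$, Chebyshev's inequality gives $|V\cap U|\ge\omega|U|/2$ with probability at least $3/4$. So each test shrinks $|U|$ to at most $(1-\omega/2)|U|$ with conditional probability at least $1/4$. By a Chernoff bound, the tests end with $|U|<16/\omega=O(r)$ with probability $1-o(1)$.

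*Descending.* Start at $z=y$. To *try* a set $B$, replace $z$ by $z^B$ if this lowers GED by exactly $|B|$, and otherwise reject $B$. Try $W$. Whenever a set with more than one element is rejected, split it in half and treat both halves in the same way. Then try each element of $U$ alone.

Let $s$ be nearest to the final $z$. If $s$ is nearest after an accepted flip, the triangle inequality shows that it was nearest before, and that the flip corrected every position of $B$. Hence $s$ is nearest throughout, including at $y$. A set on which $z$ differs from $s$ everywhere would be accepted, so every rejected set contains a position where $s$ agrees with $y$. The final $z$ thus agrees with $s$ on accepted sets, rejected singletons and clean sets. These cover all positions, so $z=s$.

Each rejected subset of $W$ contains a position where $s$ differs from $x$. There are at most $26r$ such positions, and each lies in $O(\log N)$ tried sets. Each rejection creates at most two new tries, so the total is $O(r\log N)$. ∎

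**Proof of Theorem 4.1.** Let $k=\lceil(\rho+1)\log_2(N+1)\rceil$. Choose the absolute constant $C$ so that $C_0k\le C\rho\ln n$, and put $\lambda=(C\rho\ln n/n)^{1/3}\le1/2$. Then $n\ge C_0k/\lambda^3$, so Lemma A.2 supplies the targets and proves part 1.

A Hamming ball of radius $\rho$ contains at most $(N+1)^\rho$ encodings, and the sets $S_{G_a}$ are disjoint. Hence, for every $x$,
$$\Pr_a\big(\mathrm{GED}(x,G_a)\le\rho\big)\le(N+1)^\rho2^{-k}\le n^{-2}.\tag{4}$$
In particular, $\mu(x)>\rho$ for every $x$. Define
$$f_a(x)=\mathrm{median}\big\{\mathrm{GED}(x,G_a)-\Delta,\ \mu(x),\ \mathrm{GED}(x,G_a)+\Delta\big\}.$$
This loss is permutation invariant and $\Delta$-accurate. Order statistics of 1-Lipschitz functions are 1-Lipschitz, so $\mu$ and $f_a$ are. If $\mathrm{GED}(x,G_a)\le\rho-\Delta$, then $f_a(x)=\mathrm{GED}(x,G_a)+\Delta$, so $f_a=\Delta$ on $S_{G_a}$. For all other encodings,
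$$f_a(x)\ge\min\{\mu(x),\ \mathrm{GED}(x,G_a)+\Delta\}>\Delta.$$
This proves part 2.

For part 3, fix the random choices of the algorithm and run it with $\mu$ as the loss. Its queries and its output then do not depend on $a$. By Lemma A.3, $f_a$ agrees with $\mu$ on all these queries for all but a $4T\lambda^{\Delta-1}$ fraction of $a$. Whenever they agree, the run on $f_a$ has the same output. By (4), that output succeeds for at most an $n^{-2}$ fraction of $a$. Adding the two fractions and averaging over the random choices gives the bound. ∎

**Proof of Corollary 4.2.** Since GED is an integer, take $\rho$ to be one. For large $n$, Theorem 4.1 gives
$$Q(n,\Delta,\rho)\ge\tfrac18\big(n^\varepsilon/(C\ln n)\big)^{(\Delta-1)/3}=n^{\Omega(\Delta)}.$$

For the upper bound, evaluate all points within $2\Delta+1$ flips of the current point. Move to one whose loss is lower by at least 1, and stop if there is none. If the current GED is at least $2\Delta+1$, then flipping that many entries toward a nearest encoding gives such a move. So the search stops at GED at most $2\Delta$. It makes at most $N+2\Delta$ moves, and each round takes at most $(N+1)^{2\Delta+1}$ evaluations. ∎

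**Proof of Theorem 4.4.** There are $O(\log N)$ levels, each with $O(\log N)$ steps of $O(N)$ evaluations and polynomial time. Let $r_0=A^4\Delta^2\max\{1,H_\alpha(G)\}$. If $N<r_0$, every point meets the bound.

Otherwise, suppose a level $r\ge r_0$ begins with $\mathrm{GED}(x,G)\le r$, as the first level does. By Lemma A.6, with probability at least $1-N^{-2}$ some step at this level outputs a point of loss at most $r/2+\Delta$. The loss of $x$ never increases. From then on, therefore, $\mathrm{GED}(x,G)\le r/2+2\Delta\le2r/3$.

There are at most $N$ levels, so all levels with $r\ge r_0$ succeed with probability at least $1-1/N$. The last of them has $2r/3<r_0$. ∎

**Proof of Corollary 4.5.** Let $s_0$ be a uniformly random matrix. A permutation $\pi$ that moves $m$ vertices moves at least $mn$ positions. Its cycles on positions therefore contain at least $mn/3$ disjoint pairs $\{e,\pi e\}$. The entries of each pair differ with probability $1/2$, independently. By Hoeffding's inequality, $d(s_0,\pi s_0)\ge mn/12$ except with probability $e^{-mn/24}$.

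At most $n^m$ permutations move exactly $m$ vertices. So this distance bound holds for all $\pi$ with probability $1-o(1)$. The hypothesis on $\Delta$ gives $\alpha n/12\ge2\ln n$, and hence
$$e^{H_\alpha(G)}\le1+\sum_{m\ge2}n^mn^{-2m}\le e.\qquad∎$$

**Proof of Theorem 4.6.** There are at least $2^N/n!$ architectures. A deterministic algorithm with $T$ exact evaluations has at most $(N+1)^T$ possible outputs. Success probability $2/3$ on a uniformly random architecture thus requires $(N+1)^T\ge\frac23\,2^N/n!$. By averaging, the same holds for randomized algorithms, so $T=\Omega(n^2/\log n)$.

For the upper bound, let $n$ be large. Condition (2) holds for any $x$ with $r=N$ and $\eta=\sqrt{(\ln n)/n}$. Take a $J$-kick $y$ with $J=\lceil700\eta N\rceil$, so that $\tau=n^{-3/2-o(1)}$. By Lemma A.5, $\kappa(y)\le1/5$ with probability at least $0.9$. Condition on such a $y$, and let $s$ be nearest to it. Since $\varphi(Z)-\langle Z,s\rangle$ is a nonnegative even integer, it vanishes with probability at least $0.9$.

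Evaluate $T=\lceil20N/\log_2n\rceil$ independent mutants $Z_i$ of $y$ at rate $\tau$. Choose any $z\in\{\pm1\}^N$ with $\langle Z_i,z\rangle=\varphi(Z_i)$ for at least $0.8T$ indices. With probability $1-o(1)$ the point $s$ qualifies. In that case $\langle Z_i,z-s\rangle=0$ for at least $0.6T$ indices.

Now fix any $z$ with $d(z,s)\ge n^{1.8}$. At least half of the positions $e$ where $z$ and $s$ differ share one value of $y_e(z_e-s_e)$. Condition on $Z$ at all other positions. The equation $\langle Z,z-s\rangle=0$ then prescribes the value of a binomial variable with at least $n^{1.8}/2$ trials and success probability $\tau$. Its probability is
$$O\big((\tau n^{1.8})^{-1/2}\big)\le n^{-0.1}.$$
So the probability that any such $z$ satisfies $0.6T$ of these equations is at most $2^N2^Tn^{-0.06T}=o(1)$.

The chosen $z$ is therefore within $n^{1.8}$ edits of $G$ with probability at least $0.9-o(1)$. Lemma A.7 with $r=\lceil n^{1.8}\rceil$ finishes in $o(n^2/\log n)$ further evaluations, and the algorithm stops if this budget is exceeded. The overall success probability is at least $0.8-o(1)$. ∎
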